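\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sh}{\mathsf{S}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
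\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Superpolynomial convergence of a signature kernel solver]{Superpolynomial convergence of a signature kernel solver for path-dependent PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that collocation with a signature kernel solves path-dependent PDEs of rough volatility with an error smaller than every negative power of the number $N$ of collocation points. For one explicit kernel, and points that nearly maximise a Gram determinant, the minimal-norm scheme of Pannier and Salvi has error $O(\exp(-c(\log N)^{3/2}))$. The bound is uniform over bounded sets of maturities, log-prices and forward curves, in an infinite-dimensional space of curves preserved by the dynamics. The computed pathwise Greeks replicate the payoff at the same rate. The result covers puts and VIX futures in the rough Bergomi model for every Hurst index $H\in(0,1/2]$, as well as models with nonlinear mean reversion. The scheme uses the singular Volterra kernel itself, and the solution need not lie in the reproducing kernel Hilbert space. In the worst case, no deterministic method using $N$ linear measurements can improve the exponent $3/2$.
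\end{abstract}

\maketitle

\section{Introduction}

\subsection{Path-dependent PDEs}
Consider a log-price whose volatility is a function of a Volterra process,
\begin{equation}\label{eq:model}
X_t=x+\int_0^t\sigma(Y_s)\D B_s-\frac12\int_0^t\sigma(Y_s)^2\D s,\qquad
Y_t=\gamma(t)+\int_0^tK(t-s)\big(b(Y_s)\D s+\D W_s\big),
\end{equation}
where the Brownian motions $B$ and $W$ have correlation $\rho$. In the rough Bergomi model~\cite{BFG}, $b=0$, $\sigma$ is an exponential and $K(r)$ is a multiple of $r^{H-1/2}$. The pair $(X,Y)$ is not Markov. It becomes so when $Y_t$ is replaced by the forward curve
\begin{equation}\label{eq:curve}
\Theta_t(r)=\gamma(r+t)+\int_0^tK(r+t-s)\big(b(Y_s)\D s+\D W_s\big),\qquad r\ge0,
\end{equation}
which satisfies $\Theta_t(0)=Y_t$. An option with payoff $\phi$ and time to maturity $\tau$ has the price
\begin{equation}\label{eq:price}
u(\tau,x,\gamma)=\bE\big[\phi(X_\tau,\Theta_\tau)\big].
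\end{equation}
The Kolmogorov equation for $u$ is a path-dependent PDE (PPDE) in the sense of Viens and Zhang~\cite{VZ}; see also~\cite{BJP,GP}. One of its variables is a curve, and it involves two derivatives along the unbounded direction $K$.

\subsection{Signature kernels and collocation}
Pannier and Salvi~\cite{PS} proposed to solve this equation without simulation. They impose it at finitely many points and select the function of least norm in the reproducing kernel Hilbert space (RKHS) of a signature kernel~\cite{KO,SCFLY}. One linear system then yields the price and its sensitivities at every state.

Their convergence theorem concerns a regularised kernel $K$ on a compact set of paths. It assumes uniqueness for the equation on that set, and also that the solution belongs to the RKHS or that the approximations are relatively compact. They point out that they cannot check these hypotheses in their examples. They leave open the rate of convergence and the choice of collocation points.

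\subsection{Collocation vs Monte Carlo}
Plain Monte Carlo needs of the order of $\ep^{-2}$ samples to compute one price with accuracy $\ep$. Collocation attempts the harder task of computing a function of infinitely many variables, and the usual analysis through fill distances gives no algebraic rate in that setting. It is therefore unclear whether collocation can even match Monte Carlo. We show that $\exp(C\log^{2/3}(1/\ep))=\ep^{-o(1)}$ points are enough.

\subsection{Contributions}
Our main result, Theorem~\ref{th:main}, bounds the pricing and hedging errors of the minimal-norm scheme by a multiple of $\exp(-c(\log N)^{3/2})$. Its hypotheses bear on the coefficients and the payoff only, and we verify them for the rough Bergomi model. The kernel has no parameter to tune, and the collocation points do not depend on the payoff. Theorem~\ref{th:opt} shows that the exponent $3/2$ is optimal in the worst case.

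The proof rests on three facts. First, forward curves are analytic away from $r=0$, so that they have coordinates of size $\E^{-c\sqrt j}$. Second, the price is very close to a holomorphic function of these coordinates, in spite of the kink of the payoff; we deduce this from a supermartingale inequality for complex volatilities. Third, the signature of a suitably lifted curve contains exact partitions of unity on path space. They allow us to glue local Taylor polynomials into an approximate solution whose RKHS norm is only polynomial in the inverse accuracy.

We use the lifted signature kernels of~\cite{PS}, but with other static kernels than in their experiments. Our bounds count collocation points. They do not count the operations needed to find these points or to evaluate the kernel.

\subsection{Related literature}
The scheme of~\cite{PS} extends the finite-dimensional method of~\cite{CHOS}. Error bounds for kernel collocation in finite dimensions, for solutions in the RKHS, are given in~\cite{BCHOS,Nakano}, and greedy collocation is analysed through Kolmogorov widths in~\cite{WWSH}. Neural solvers for PDEs on Hilbert spaces are studied in~\cite{CFHS}. The recent guarantees for signature methods in~\cite{BK,HSSWZ} concern supervised regression. Sums of $n$ exponentials approximate the fractional kernel with error $\E^{-c\sqrt n}$~\cite{BB}, which still leaves a PDE in dimension of order $\log^2(1/\ep)$ to be solved. Sparse grids are used for individual rough Bergomi prices in~\cite{BBT}. First and second derivatives of Volterra expectations with irregular payoffs are studied in~\cite{Pannier}. We know of no published convergence rate for the scheme of~\cite{PS}.

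Several of our tools are classical. The selection of points follows the maximal volume principle~\cite{GT,KST}. The coordinates on curves use Newman's nodes~\cite{Newman}, and sparse Taylor expansions go back to~\cite{CDS}. Conditioning on the volatility noise is due to~\cite{RT}, the Fourier representation of the payoff to~\cite{Lewis}, and deformed contours are used for pricing in~\cite{BL}. We define singular derivatives by shifts, as in~\cite{GP}.

\subsection{Outline}
Section~\ref{sec:ppde} sets up the equation and the scheme, and Section~\ref{sec:kernels} constructs the kernel. The main theorems are stated and proved in Section~\ref{sec:theory}. Section~\ref{sec:outlook} lists open questions. Three technical lemmas are proved in Appendix~\ref{sec:app}.

\section{Path-dependent PPDEs and the scheme}\label{sec:ppde}

Fix $T>0$ and $H\in(0,1/2]$, and set $\theta=H/2$. The positive constants $C,c$ may change from line to line. They depend only on $T$, $H$ and the data in Assumptions~\ref{as:model} and~\ref{as:payoff}.

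\subsection{Path spaces}
Let $\bC_+=\{\Re z>0\}$. Our space of curves $\cA$ consists of the holomorphic functions on $\bC_+$ that are real on $(0,\infty)$ and satisfy
\[
\norm\gamma:=|\gamma(0)|+\sup_{z\in\bC_+}(1\wedge\Re z)^{1-\theta}|\gamma'(z)|<\infty .
\]
Integration along horizontal segments shows that they extend continuously to the imaginary axis. With the shift $\sh_\delta\gamma=\gamma(\delta+\cdot)$, $\delta\in(0,1]$, it also gives, together with Cauchy's estimate,
\begin{equation}\label{eq:basic}
|\gamma(z+\delta)-\gamma(z)|\le C\delta^\theta\norm\gamma,\quad
|\gamma(z)|\le C(1+|z|)\norm\gamma,\quad
\norm{\sh_\delta\gamma}+\delta^2\norm{\sh_\delta\gamma'}\le C\norm\gamma .
\end{equation}

We also need a weaker norm. Let $\cB_\bC$ be the space of continuous functions on the sector $\{|z|\le T+4,\ |\arg z|\le\pi/4\}$ that are holomorphic inside, with the supremum norm $\norm\cdot_*$. Let $\cB$ be the real subspace of functions that are real on $[0,T+4]$. Then $\cA$ embeds in $\cB$, and
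\begin{equation}\label{eq:cauchy}
r|\gamma'(r)|+r^2|\gamma''(r)|\le C\norm\gamma_*,\qquad 0<r\le1,\quad\gamma\in\cB_\bC .
\end{equation}

The next two lemmas are the source of the exponent $3/2$. Their proofs are in the appendix.

\begin{lemma}\label{lem:coord}
\begin{enumerate}
\item For $n\ge1$ let $r_{n,i}=\E^{-1-i/n}$, $0\le i\le n^2$. Every $\gamma\in\cA$ satisfies
\[
\norm\gamma_*\le C\E^{-cn}\norm\gamma+\E^{Cn}\max_i|\gamma(r_{n,i})| .
\]
\item There exist $a>0$ and, for $j\ge3$, curves $\eta_j\in\cB$ with $\norm{\eta_j}_*\le1$ and functions $q_j$ supported in $[\E^{-C\sqrt j},1/2]$ with $\norm{q_j}_{\cC^2}\le\E^{C\sqrt j}$, such that $\ell_j(\gamma):=\int q_j(r)\gamma(r)\D r$ satisfies
\[
\gamma=\sum_{j\ge3}\ell_j(\gamma)\eta_j\ \text{ in }\cB,\qquad|\ell_j(\gamma)|\le C\E^{-4a\sqrt j}\norm\gamma,\qquad\gamma\in\cA .
\]
\end{enumerate}
\end{lemma}

The indices $j=1,2$ are reserved for $\tau$ and $x$. Put $c_a=(2\sum_{j\ge1}\E^{-a\sqrt j})^{-1}$. For $s\ge0$ and a finitely supported multi-index $\nu$, put $|\nu|_s=\sum_{j\ge1}\nu_j(a\sqrt j+s)$.

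\begin{lemma}\label{lem:taylor}
Let $F$ be holomorphic and bounded by $M$ on the ball of radius $\varrho$ of the complex space $\ell^1$, with values in a Hilbert space. Its Taylor coefficients at $0$ satisfy $\norm{F_\nu}\le M\prod_j(c_a\varrho\,\E^{-a\sqrt j})^{-\nu_j}$. For $\Lambda\ge1$ and $s\ge0$, at most $\exp(C\Lambda^{2/3})$ multi-indices satisfy $|\nu|_s\le\Lambda$, and
\[
\Big\lVert F(z)-\sum_{|\nu|_s\le\Lambda}F_\nu z^\nu\Big\rVert\le CM\E^{-\Lambda}\qquad\text{if }|z_j|\le c_a\varrho\,\E^{-2s-3a\sqrt j}\text{ for all }j .
\]
\end{lemma}

\subsection{The target PDEs}

\begin{assumption}\label{as:model}
The kernel $K$ is holomorphic on $\bC_+$, real on $(0,\infty)$, and $|K(z)|\le C(1\wedge\Re z)^{H-1/2}$. The functions $b$ and $\log\sigma$ are real on $\bR$ and holomorphic with bounded derivative on a strip $|\Im y|<r_0$. Finally, $|\rho|<1$.
\end{assumption}

\begin{assumption}\label{as:payoff}
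The payoff is $\phi(x,\gamma)=\Phi_0(\gamma)+(1\wedge\E^x)\Phi_1(\gamma)$. The functionals $\Phi_i$ are holomorphic on $\{\gamma\in\cC([0,1];\bC):\sup|\Im\gamma|<r_0\}$, real on real curves, and $|\Phi_i(\gamma)|\le C\E^{C\sup|\gamma|}$.
\end{assumption}

The rough Bergomi model with flat forward variance $\xi_0$ and volatility of volatility $\upsilon$ is the case
\[
K(z)=\upsilon\sqrt{2H}\,z^{H-1/2},\quad b=0,\quad\sigma(y)=\E^{y/2},\quad\gamma(z)=\log\xi_0-\tfrac12\upsilon^2z^{2H}\in\cA .
\]
Every completely monotone kernel that is $O(r^{H-1/2})$ at zero is also allowed, since then $|K(z)|\le K(\Re z)$. The put $(1-\E^x)^+$ corresponds to $\Phi_0=1$ and $\Phi_1=-1$, and other strikes are obtained by translating $x$. Calls follow by parity whenever $\E^X$ is a martingale. The rough Bergomi VIX future with window $D\le1$ corresponds to $\Phi_1=0$ and $\Phi_0(\gamma)=(D^{-1}\int_0^D\exp(\gamma(r)+\frac12\upsilon^2r^{2H})\D r)^{1/2}$.

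For $\gamma\in\cA$ and $\eta\in\{K,\gamma'\}$ the curve $\sh_\delta\eta$ lies in $\cA$, and $\norm{\sh_\delta K}\le C\delta^{-2}$. We define $\partial^\eta h$ and $\partial^{KK}h$ as the limits, as $\delta\downarrow0$, of the first Gateaux derivative of $h$ along $\sh_\delta\eta$ and the second along $\sh_\delta K$. On $\cX=[0,T]\times\bR\times\cA$ the PPDE reads
\begin{equation}\label{eq:ppde}
\cL u=0\quad\text{for }\tau>0,\qquad u(0,x,\gamma)=\phi(x,\gamma),
\end{equation}
where, with $b$ and $\sigma$ evaluated at $\gamma(0)$,
\[
\cL=-\partial_\tau+\partial^{\gamma'}+b\,\partial^K+\tfrac12\partial^{KK}+\tfrac12\sigma^2(\partial_x^2-\partial_x)+\rho\sigma\,\partial^K\partial_x .
\]
The first two terms together form the time derivative of~\cite{PS}, where curves are indexed by calendar time. Throughout, $u$ denotes the price~\eqref{eq:price}; we never need it to be a classical solution.

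Write $[W]$ for the H\"older seminorm of order $(1-H)/2$ on the time interval in use. By Fernique's theorem, $\bP([W]\ge R)\le C\E^{-cR^2}$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:process}
Let $\gamma\in\cA$, $t\le T+2$ and $\delta\in(0,1]$. Then $\Theta_t\in\cA$ and
\[
\norm{\Theta_t}+t^{-\theta}\sup_{[0,1]}|\Theta_t-\gamma|\le C(1+\norm\gamma+[W]),
\]
with the same constant if $K$ is replaced by $\sh_\delta K$. It\^o's formula holds for $\cC^2$ functions of $(t,X_t,\sh_\delta\Theta_t)\in\bR^2\times\cB$, with
\[
\mathrm d(\sh_\delta\Theta_t)=\sh_\delta\Theta_t'\D t+\sh_\delta K\,\big(b(Y_t)\D t+\D W_t\big).
\]
For the model with kernel $\sh_\delta K$ started at $\sh_\delta\gamma$, it holds for the curve itself, without a further shift.
\end{lemma}

\subsection{A kernel method for PPDEs}
Let $\cH$ be the RKHS constructed in Section~\ref{sec:kernels}. Given points $\omega^i=(\tau^i,x^i,\gamma^i)\in\cX$, $1\le i\le N$, the optimal recovery problem of~\cite{PS} is
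\begin{equation}\label{eq:recovery}
\min_{h\in\cH}\norm h_\cH\quad\text{subject to}\quad
\begin{cases}\cL h(\omega^i)=0&\text{if }\tau^i>0,\\ h(\omega^i)=\phi(x^i,\gamma^i)&\text{if }\tau^i=0.\end{cases}
\end{equation}
To select the points we use the weight
\[
\varpi(\omega)=|x|+\E^{x/2}+\exp(\norm\gamma^{3/2}),\qquad\omega=(\tau,x,\gamma).
\]
Let $\lambda_\omega\in\cH$ represent the functional $h\mapsto\cL h(\omega)/\varpi(\omega)$ if $\tau>0$, and $h\mapsto h(\omega)/\varpi(\omega)$ if $\tau=0$. Set $\bm y(\omega)=0$ in the first case and $\bm y(\omega)=\phi(x,\gamma)/\varpi(\omega)$ in the second. Lemma~\ref{lem:deriv} below shows that $\lambda_\omega$ exists and that
\begin{equation}\label{eq:lambda}
\norm{\lambda_\omega}_\cH+|\bm y(\omega)|\le C\E^{C\norm\gamma}/\varpi(\omega)\le C\varpi(\omega)^{-1/2}.
\end{equation}

\begin{definition}
The points $\omega^1,\dots,\omega^N$ form a \emph{Fekete system} if $\det(\langle\lambda_{\omega^i},\lambda_{\omega^j}\rangle)_{i,j}$ is positive and if replacing any one of them by another point of $\cX$ multiplies this determinant by at most~$4$.
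\end{definition}

The vectors $\lambda_\omega$ are bounded and span an infinite-dimensional space. Hence, from any configuration with positive determinant, finitely many replacements lead to a Fekete system. For such a system the unique solution of~\eqref{eq:recovery} is
\begin{equation}\label{eq:uN}
u_N=\sum_{j=1}^N\alpha_j\lambda_{\omega^j},\qquad\text{where}\quad\sum_{j=1}^N\langle\lambda_{\omega^i},\lambda_{\omega^j}\rangle\alpha_j=\bm y(\omega^i)\quad\text{for all }i.
\end{equation}
Note that the minimiser is expanded on the representers of the constraints, whereas the implementation in~\cite{PS} expands on kernel sections.

The error analysis comes down to three questions.
\begin{enumerate}
\item Does a small residual on $\cX$ imply a small error? See Lemma~\ref{lem:stab}.
\item How well do $N$ constraints determine all the others? See Lemma~\ref{lem:fekete} and Proposition~\ref{prop:width}.
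\item How large is the RKHS norm of an accurate approximate solution? See Proposition~\ref{prop:rkhs}.
\end{enumerate}

\section{Signature kernels}\label{sec:kernels}

\subsection{Static kernels}
Our building block is the mixture of Gaussian kernels
\[
g(y)=\sum_{n\ge0}\E^{-n^5}\exp(-4^ny^2/2)=\int_\bR\E^{\I\xi y}\,\widehat g(\xi)\D\xi .
\]
Keeping one term with $2^n$ comparable to $2+|\xi|$ gives a lower bound on $\widehat g$, and splitting the sum at $2^n=|\xi|^{1/2}$ gives an upper bound:
\begin{equation}\label{eq:ghat}
c\exp\big(-C\log^5(2+|\xi|)\big)\le\widehat g(\xi)\le C\exp\big(-c\log^5(2+|\xi|)\big).
\end{equation}
The squared norm of the RKHS $\cH_g$ of $g(y-\bar y)$ is a constant multiple of $\int|\widehat f|^2/\widehat g$. The feature map $G_0(y)=g(y-\cdot)$ can be identified with $\xi\mapsto\E^{\I\xi y}$ in $L^2(\widehat g)$. It is bounded, and so is each of its derivatives.

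For the variables $(\tau,x)$ we refine $g$ towards the maturity and the strike. Let $\varsigma_l(y)=\operatorname{arsinh}(\E^ly)$ and
\[
k\big((\tau,x),(\bar\tau,\bar x)\big)=\sum_{l\ge0}\E^{-5l}g\big(\varsigma_l(\tau)-\varsigma_l(\bar\tau)\big)\,g\big(\varsigma_l(x)-\varsigma_l(\bar x)\big).
\]
Its feature map is $A(\tau,x)=\bigoplus_l\E^{-5l/2}G_0(\varsigma_l(\tau))\otimes G_0(\varsigma_l(x))$. The $l$-th component and its first two derivatives are $O(\E^{-l/2})$, so $A$ is of class $\cC^2$ with bounded derivatives.

\subsection{The product kernel}
On $[0,1]\times\bR$ we take the static kernel
\[
\big((r,y),(\bar r,\bar y)\big)\longmapsto\big(1+g(y-\bar y)\big)\int_0^{r\wedge\bar r}(r-s)(\bar r-s)\D s .
\]
Its feature map is $\sm(r)\otimes G(y)$, where $\sm(r)=(r-\cdot)^+\in L^2(0,1)$ and $G=(1,G_0)$. We have $\norm{\sm(r)}\le r^{3/2}$ and $\norm{\sm'(r)}=r^{1/2}$. The time factor vanishes at $r=0$, which absorbs the singularity of $K$. It also has finite smoothness, so that short time scales can be resolved at polynomial cost.

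For $\gamma\in\cB$, let $\Sig(\gamma)$ be the signature of the lifted path $r\mapsto\sm(r)\otimes G(\gamma(r))$ on $[0,1]$. Then $\langle\Sig(\gamma),\Sig(\bar\gamma)\rangle$ is a lifted signature kernel of the time-augmented curves, as in~\cite[Section~3.3]{PS}. Our kernel is
\[
\kappa(\omega,\bar\omega)=k\big((\tau,x),(\bar\tau,\bar x)\big)\,\langle\Sig(\gamma),\Sig(\bar\gamma)\rangle,\qquad\omega,\bar\omega\in\bR^2\times\cB .
\]
We identify its RKHS $\cH$ with the closed span of the features $A(\tau,x)\otimes\Sig(\gamma)$. Pairing the features with any vector of the ambient tensor space gives an element of $\cH$ of no larger norm.

\subsection{Derivatives in singular directions}

\begin{lemma}\label{lem:deriv}
Every $h\in\cH$ is of class $\cC^2$ on $\bR^2\times\cB$. For $\gamma\in\cA$, the limits defining the singular derivatives in $\cL h$ exist, and they are unchanged if the base point $\gamma$ is replaced by $\sh_\delta\gamma$ along the way. The function $h$ and all the derivatives in $\cL h$, before and after the limit, are bounded by $C\E^{C\norm\gamma}\norm h_\cH$.
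\end{lemma}

\begin{proof}
For an integrable Hilbert-valued function $Z$ on $[0,1]$, let $\Sigma(Z)$ be the signature of its primitive. Its $n$-th level is dominated by the scalar iterated integral $\norm Z_{L^1}^n/n!$. Hence $\Sigma$ is entire on $L^1$ and $\norm{D^j\Sigma(Z)}\le\exp\norm Z_{L^1}$ for all $j$. Put
\[
Z_j[\eta](r)=\frac{\mathrm d}{\mathrm dr}\Big(\eta(r)\,\sm(r)\otimes G^{(j)}(\gamma(r))\Big),\qquad j=0,1,2 .
\]
By~\eqref{eq:cauchy},
\begin{equation}\label{eq:Z}
|\eta(r)|+r|\eta'(r)|\le M/r\quad\Longrightarrow\quad\norm{Z_j[\eta](r)}\le CM(1+\norm\gamma_*)\,r^{-1/2}.
\end{equation}
The map $\gamma\mapsto Z_0[1]$ is smooth from $\cB$ to $L^1$, and $\Sig(\gamma)=\Sigma(Z_0[1])$. With the derivatives of $\Sigma$ taken at $Z_0[1]$,
\begin{equation}\label{eq:dSig}
D\Sig[\eta]=D\Sigma\big[Z_1[\eta]\big],\qquad D^2\Sig[\eta,\eta]=D^2\Sigma\big[Z_1[\eta],Z_1[\eta]\big]+D\Sigma\big[Z_2[\eta^2]\big].
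\end{equation}
The functions $\sh_\delta\gamma'$, $\sh_\delta K$ and $(\sh_\delta K)^2$ satisfy the premise of~\eqref{eq:Z} with $M=C(1+\norm\gamma)$, uniformly in $\delta$. Dominated convergence in $r$ proves the lemma. It also shows that the singular derivatives are given by~\eqref{eq:dSig}.
\end{proof}

\subsection{Bump functions and products}
Fix $\chi\ge0$, supported in $(-1,1)$, with $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$ and $|\chi^{(j)}|\le C^{j+1}j!^2$. It can be obtained by convolving the indicator of $[-1/2,1/2]$ with a Gevrey bump.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item For $\Delta\in(0,1]$, $y_0\in\bR$ and an integer $m\ge0$, the function $(y-y_0)^m\chi((y-y_0)/\Delta)$ has norm at most $C^{m+1}\exp(C\log^5(1/\Delta))$ in $\cH_g$. For $L\ge2$ there is $f_L\in\cH_g$ with $f_L(y)=y$ on $[-L^2,L^2]$ and $\norm{f_L}_{\cH_g}\le L^C$.
\item Let $F_i(\gamma)=t_i+\int_0^1q^i(r)f^i(\gamma(r))\D r$ for $1\le i\le m$, where $t_i\in\bR$, $f^i\in\cH_g$, and $q^i\in\cC^2$ is supported in $[s_i,1]$ with $s_i>0$. For $f,\tilde f\in\cH_g$ and $l\ge0$, the function $f(\varsigma_l(\tau))\tilde f(\varsigma_l(x))\prod_iF_i(\gamma)$ belongs to $\cH$ and has norm at most
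\[
\E^{5l/2}\norm f_{\cH_g}\norm{\tilde f}_{\cH_g}\,(2m)!\prod_{i=1}^m\big(|t_i|+Cs_i^{-3}\norm{q^i}_{\cC^2}\norm{f^i}_{\cH_g}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The $j$-th derivative of $y^m\chi(y)$ is at most $C^{m+j+1}j!^2$, so its Fourier transform is at most $C^{m+1}\E^{-c\sqrt{|\xi|}}$. Rescale, and use~\eqref{eq:ghat} with $\log(2+|\xi|)\le\log(2+\Delta|\xi|)+\log(1/\Delta)$. For the second claim take $f_L(y)=\sum_{|n|\le L^2+1}((y-n)+n)\chi(y-n)$.

(2) Let $\bar q(r)=q^i(r)/r$. Pairing the lifted path with $\bar q''\otimes(0,f^i)$ gives $\bar q(r)f^i(\gamma(r))$, and pairing it with $1\otimes(1,0)$ gives $r^2/2$. Both vanish at $r=0$. The integral of the first against the second is $F_i-t_i$. This is therefore a linear functional of the second level of $\Sig(\gamma)$, of norm $\norm{\bar q''}_{L^2}\norm{f^i}_{\cH_g}$. By the shuffle identity, a product of $j\le m$ such functionals is represented by a sum of at most $(2j)!$ permutations of the tensor product of their coefficients. Expanding $\prod_iF_i$ and using the $l$-th component of $A$ gives the bound.
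\end{proof}

\section{Main theoretical results}\label{sec:theory}

\subsection{The rate of convergence}
For $\omega=(\tau,x,\gamma)\in\cX$, let $\omega_t=(\tau-t,X_t,\Theta_t)$. The gains of the hedge prescribed by $h\in\cH$ are
\[
\mathcal G(h)=\int_0^\tau\sigma(Y_t)\,\partial_xh(\omega_t)\D B_t+\int_0^\tau\partial^Kh(\omega_t)\D W_t .
\]
Put $\overline\varpi(\omega)=\sup_{t\le\tau}\norm{\varpi(\omega_t)}_{L^2}$. Lemma~\ref{lem:process} and $\bE[\E^{X_t}]\le\E^x$ give
\[
\overline\varpi(\omega)\le C\big(|x|+\E^{x/2}+\exp(C\norm\gamma^{3/2})\big),
\]
so $\overline\varpi$ is bounded on bounded subsets of $\cX$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:model} and~\ref{as:payoff} hold. There are $C,c>0$ such that, for every $N\ge1$, every Fekete system of $N$ points and every $\omega\in\cX$, the solution $u_N$ of~\eqref{eq:recovery} satisfies
\[
|u(\omega)-u_N(\omega)|\le\big\lVert\phi(X_\tau,\Theta_\tau)-u_N(\omega)-\mathcal G(u_N)\big\rVert_{L^2}\le C\,\overline\varpi(\omega)\exp\big(-c(\log N)^{3/2}\big).
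\]
\end{theorem}

By It\^o's isometry and $|\rho|<1$, the two integrands of $\mathcal G(u_N)$ thus converge in $L^2(\mathrm dt\otimes\bP)$, at the same rate, to those in the martingale representation of the payoff.

\begin{theorem}\label{th:opt}
Let Assumption~\ref{as:model} hold and let $N\ge2$.
\begin{enumerate}
\item If $h\in\cH$ and $h_N$ is given by~\eqref{eq:uN} with the data $\bm y(\omega)=\langle\lambda_\omega,h\rangle$, then
\[
|h-h_N|\le C\,\overline\varpi\,\norm h_\cH\exp\big(-c(\log N)^{3/2}\big)\quad\text{on }\cX.
\]
\item For any $N$ linear functionals on $\cH$ and any $(\tau,x)$, there is $h$ in their common kernel with $\norm h_\cH\le1$ and
\[
\sup_{\norm\gamma\le1}|h(\tau,x,\gamma)|\ge\exp\big(-C(\log N)^{3/2}\big).
\]
The same holds when the unit ball of $\cH$ is replaced by the set of entire payoffs $\Phi_0$ with $|\Phi_0(\gamma)|\le\E^{\sup|\gamma|}$.
\end{enumerate}
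\end{theorem}

A deterministic method, even an adaptive one, cannot distinguish $h$ from $-h$ when all its measurements vanish. So the exponent $3/2$ is optimal on the unit ball of $\cH$. It is also optimal for the uniform error over our class of payoffs, whatever kernel is used. We claim no lower bound for the put alone.

Both theorems are proved at the end of this section. We first comment on the setting.

\textbf{On the state space.}
The space $\cA$ contains every curve that the model produces from an initial curve in $\cA$. This invariance replaces the uniqueness hypothesis of~\cite{PS}, and the weight $\varpi$ replaces compactness. The initial curve has to be analytic, which excludes piecewise constant forward variances with jumps.

\textbf{On membership of the RKHS.}
The price of a put is not in $\cH$, because it is not differentiable in $x$ at maturity. What takes the place of this hypothesis is the polynomial norm bound of Proposition~\ref{prop:rkhs}.

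\textbf{On smoothness along $K$.}
The lack of higher derivatives along $K$ is identified as an obstacle in~\cite[Section~4.2]{PS}. It cannot be removed in general: for $K(r)=r^{H-1/2}$, the $n$-th derivative of $\int_0^1\E^{\gamma}$ along $K$ is finite only if $n(1-2H)<2$. We use only two such derivatives, and take all higher derivatives along bounded curves.

\subsection{Optimal recovery and stability}

\begin{lemma}\label{lem:stab}
For $h\in\cH$ and $\omega\in\cX$, the variable $\mathcal G(h)$ is centred and square integrable, and
\[
h(\omega_\tau)=h(\omega)+\int_0^\tau\cL h(\omega_t)\D t+\mathcal G(h).
\]
Consequently,
\[
\norm{\phi(X_\tau,\Theta_\tau)-h(\omega)-\mathcal G(h)}_{L^2}\le(1+T)\,\overline\varpi(\omega)\sup_{\bar\omega\in\cX}|\langle\lambda_{\bar\omega},h\rangle-\bm y(\bar\omega)| .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:process} to $h(\tau-t,X_t,\sh_\delta\Theta_t)$ and let $\delta\downarrow0$. By Lemma~\ref{lem:deriv}, the integrands converge and are dominated by $C\norm h_\cH\exp(C\norm\gamma+C[W])$, which has all moments. This proves the identity. The variable to be estimated then equals $(\phi-h)(\omega_\tau)+\int_0^\tau\cL h(\omega_t)\D t$, and Minkowski's inequality concludes.
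\end{proof}

\begin{lemma}\label{lem:fekete}
Suppose that all the vectors $\lambda_\omega$ lie within distance $d$ of a subspace of dimension less than $N$. Then, for every Fekete system of $N$ points, any data $\bm y$ and every $v\in\cH$,
\[
\sup_{\omega\in\cX}|\langle\lambda_\omega,u_N\rangle-\bm y(\omega)|\le(2N+1)\sup_{\omega\in\cX}|\langle\lambda_\omega,v\rangle-\bm y(\omega)|+2Nd\,\norm v_\cH .
\]
\end{lemma}

\begin{proof}
Write $\lambda_i=\lambda_{\omega^i}$, and let $d_i>0$ be the distance from $\lambda_i$ to the span of the others. Decompose $\lambda_\omega=\sum_it_i\lambda_i+\lambda^\perp$, with $\lambda^\perp$ orthogonal to every $\lambda_i$. Replacing $\omega^i$ by $\omega$ multiplies the Gram determinant by $t_i^2+\norm{\lambda^\perp}^2/d_i^2$. Hence $|t_i|\le2$ and $\norm{\lambda^\perp}\le2\min_id_i$.

The projections of the $\lambda_i$ on the given subspace satisfy a linear relation with coefficients $s_i$, where $\max_i|s_i|=1$. So $\min_id_i\le\norm{\sum_is_i\lambda_i}\le Nd$.

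Finally, $\langle\lambda_\omega,u_N\rangle=\sum_it_i\bm y(\omega^i)$ by~\eqref{eq:uN}. With $\mathcal R(\omega)=\bm y(\omega)-\langle\lambda_\omega,v\rangle$, this gives
\[
\langle\lambda_\omega,u_N\rangle-\bm y(\omega)=\sum_it_i\mathcal R(\omega^i)-\mathcal R(\omega)-\langle\lambda^\perp,v\rangle .\qedhere
\]
\end{proof}

\subsection{The effective number of constraints}
From now on $L$ is a large integer, and
\[
\cX_L=\{(\tau,x,\gamma)\in\cX:\ -\E^{L^2}\le x\le L^2,\ \norm\gamma\le L\}.
\]
Outside $\cX_L$ we have $\varpi\ge\exp(L^{3/2})$.

\begin{proposition}\label{prop:width}
All the vectors $\lambda_\omega$, $\omega\in\cX$, lie within distance $C\E^{-L}$ of a subspace of dimension at most $\exp(CL^{2/3})$.
\end{proposition}

\begin{proof}
By~\eqref{eq:lambda} we may assume $\omega\in\cX_L$. Then $\lambda_\omega$ is a sum of at most seven terms $t\,A'\otimes S'$, where
\[
A'\in\{A,\partial_\tau A,\partial_xA,\partial_x^2A\},\qquad S'\in\{\Sig,\partial^{\gamma'}\Sig,\partial^K\Sig,\partial^{KK}\Sig\},
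\]
and the scalar $t$ satisfies $|t|(1+\norm{S'})\le C$. It suffices to approximate each of these two families within $C\E^{-L}$ by a subspace of dimension $\exp(CL^{2/3})$. We then take the tensor product of the two subspaces and project it on $\cH$.

Let $\Omega=\exp(C_1L^{1/5})$, and truncate $G_0$ to the frequencies $|\xi|\le\Omega$. By~\eqref{eq:ghat}, this changes $G_0$ and its first three derivatives by at most $C\exp(-cC_1^5L)$ on $\bR$. By~\eqref{eq:Z} and~\eqref{eq:dSig}, the resulting change in $A'$ and $S'$ is at most $\E^{CL}$ times larger. We fix $C_1$ so that it is at most $\E^{-L}$. The truncated $G_0$ is entire, and it is bounded by $C$, with its first three derivatives, on the strip $|\Im y|\le1/\Omega$.

\emph{The family $A'$.} The components with $l>2L$ contribute $O(\E^{-L})$. The others are combinations, with coefficients $O(\E^{-l/2})$, of vectors $G_0^{(i)}(y)\otimes G_0^{(j)}(\bar y)$ with $i,j\le2$ and $|y|,|\bar y|\le2L^2$. Use Taylor polynomials of degree $L$ on intervals of radius $1/(3\Omega)$. They approximate all these $G_0^{(i)}(y)$ within $C3^{-L}$ by a space of dimension $CL^3\Omega$. Thus dimension $CL(L^3\Omega)^2$ is enough.

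\emph{The family $S'$.} Let $\norm{\gamma_0}\le L$. By~\eqref{eq:cauchy}, \eqref{eq:Z} and~\eqref{eq:dSig}, the truncated $S'$ is holomorphic and bounded by $\E^{CL}$ on $\{\gamma\in\cB_\bC:\norm{\gamma-\gamma_0}_*<1/\Omega\}$. Split the ball $\{\norm\gamma\le L\}$ into cells on which each $\E^{3a\sqrt j}\ell_j$ varies by at most $c_a/\Omega$. By Lemma~\ref{lem:coord}, this is automatic for $j>C\log^2(L\Omega)$. We therefore need at most $(CL\Omega)^{CL^{2/5}}\le\exp(CL^{3/5})$ cells.

Choose $\gamma_0$ in each cell, and apply Lemma~\ref{lem:taylor} to $z\mapsto S'(\gamma_0+\sum_{j\ge3}z_j\eta_j)$ with $\varrho=1/\Omega$, $s=0$ and $\Lambda$ a large multiple of $L$. On the cell, $S'$ is within $C\E^{-L}$ of the span of $\exp(CL^{2/3})$ Taylor coefficients, which are real. The sum of these spans over all cells has the required dimension.
\end{proof}

\subsection{Holomorphic approximate solutions}
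Let $\ep,\delta\in(0,1]$. Define $\phi_\ep$ by replacing $1\wedge\E^x$ in $\phi$ by its convolution with the centred Gaussian law of variance $\ep^2$. For any $p_0\in(0,1)$, Fourier inversion shows that this convolution equals
\begin{equation}\label{eq:fourier}
\frac1{2\pi\I}\int_{\Re p=p_0}\frac{\E^{px+\ep^2p^2/2}}{p(1-p)}\D p .
\end{equation}
Let $U(\tau,x,\gamma)$ be the price of $\phi_\ep$ in the model with kernel $K_\delta=\sh_\delta K$. It is defined on $(0,T+2)\times\bR\times\cB$. By Brownian scaling, $U=\bE[\phi_\ep(\widetilde X,\widetilde\Theta_1)]$, where $B,W$ are now Brownian motions on $[0,1]$ and, for $s,r\in[0,1]$,
\begin{align}
\widetilde\Theta_s(r)&=\gamma(r+\tau s)+\int_0^sK_\delta\big(r+\tau(s-s')\big)\big(\tau\,b(\widetilde Y_{s'})\D s'+\sqrt\tau\D W_{s'}\big),\qquad\widetilde Y_s=\widetilde\Theta_s(0),\label{eq:scaled}\\
\widetilde X&=x+\int_0^1\widetilde\sigma_s\D B_s-\frac12\int_0^1\widetilde\sigma_s^2\D s,\qquad\widetilde\sigma_s=\sqrt\tau\,\sigma(\widetilde Y_s).\notag
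\end{align}
For an event $E$ determined by $W$, put $U_E=\bE[\mathbf 1_E\,\phi_\ep(\widetilde X,\widetilde\Theta_1)]$. We use the complex neighbourhoods
\[
\cO(\tau_0,x_0,\gamma_0;\varrho)=\big\{|\tau-\tau_0|<\varrho\tau_0,\ \ |x-x_0|<\varrho(|x_0|+\ep),\ \ \norm{\gamma-\gamma_0}_*<\varrho\big\}\subset\bC^2\times\cB_\bC .
\]

\begin{lemma}\label{lem:holo}
There are $C,R_0$, independent of $\ep$ and $\delta$, with the following property. Let $R\ge R_0$, $E\subset\{[W]<R\}$, $\tau_0\in(0,T+2)$, $x_0\le R^2$ and $\gamma_0\in\cB$ with $\norm{\gamma_0}_*\le R$. Then $U_E$ extends holomorphically to $\cO=\cO(\tau_0,x_0,\gamma_0;R^{-3})$, and $|U_E|\le\E^{CR}\,\bP(E)^{1/2}$ there.
\end{lemma}

\begin{proof}
\textbf{1) Complex volatility.} In~\eqref{eq:scaled}, stop $W$ when its running H\"older seminorm reaches $R$. This changes nothing on $E$. For complex $\tau$ with $|\tau-\tau_0|<c\tau_0$, and for $0<s\le1$,
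\[
|K_\delta(r+\tau s)|+|\tau|s\,|K_\delta'(r+\tau s)|\le C(|\tau|s)^{H-1/2}.
\]
By the integration by parts formula~\eqref{eq:parts}, the noise term in~\eqref{eq:scaled} is therefore holomorphic on this disc and bounded by $CR$. So is $\gamma_0(r+\tau s)$, and the drift kernel $\tau K_\delta(r+\tau s)$ is bounded by $Cs^{H-1/2}$. Now move $(\tau,\gamma)$ from $(\tau_0,\gamma_0)$ within $\cO$. By Cauchy's estimate, the noise term and $\gamma(r+\tau s)$ change by at most $CR^{-2}$, and the drift kernel by at most $CR^{-3}s^{H-1/2}$.

Let $\widetilde Y^0$ be the real solution at $(\tau_0,\gamma_0)$. By Gr\"onwall's lemma, it is bounded by $CR$. On functions with values in the strip, the Picard map for $\widetilde Y$ has Lipschitz constant $1/2$ in the norm $\sup_s\E^{-Cs}|y_s|$, for a fixed large $C$. It moves $\widetilde Y^0$ by $O(R^{-2})$. For large $R$, the iterates started at $\widetilde Y^0$ thus remain in the strip and converge uniformly. Their limit is adapted and holomorphic in $(\tau,\gamma)$, and $\widetilde\Theta$ stays within $CR^{-2}$ of its real value. It follows that
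\[
|\Phi_i(\widetilde\Theta_1)|+|\widetilde\sigma_s|\le\E^{CR},\qquad|\arg\widetilde\sigma_s|\le1/R .
\]
This proves the claim for the term $\Phi_0$.

\textbf{2) A supermartingale bound.} For $p\in\bC$, set
\[
\Xi_p=\exp\Big(\rho p\int_0^1\widetilde\sigma_s\D W_s+\frac{(1-\rho^2)p^2-p}2\int_0^1\widetilde\sigma_s^2\D s\Big).
\]
For real $(\tau,\gamma)$, this is the conditional expectation of $\E^{p(\widetilde X-x)}$ given $W$. Since $\widetilde\sigma$ is bounded and holomorphic, $J(p)=\bE[\mathbf 1_E\,\Phi_1(\widetilde\Theta_1)\,\Xi_p]$ is holomorphic in $(p,\tau,\gamma)$. Writing $\mathcal E$ for the stochastic exponential,
\[
|\Xi_p|^2=\mathcal E\Big(2\rho\int\Re(p\widetilde\sigma)\D W\Big)_1\exp\int_0^1\Big(2\rho^2\big(\Re(p\widetilde\sigma_s)\big)^2+\Re\big(((1-\rho^2)p^2-p)\widetilde\sigma_s^2\big)\Big)\D s .
\]
Suppose that
\begin{equation}\label{eq:rays}
p=1/R+t\,\E^{\pm\I(\pi/2+\psi)},\qquad t\ge0,\quad|\psi|\le1/R .
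\end{equation}
With $\vartheta=\arg\widetilde\sigma_s$, the integrand of the $\mathrm ds$-integral, divided by $|\widetilde\sigma_s|^2$, is
\[
2\big(\Re(p\E^{\I\vartheta})\big)^2-(1-\rho^2)|p|^2-\Re(p\E^{2\I\vartheta})\le\frac{2(1+2t)^2}{R^2}-\frac{1-\rho^2}2\,t^2-\frac1{2R}+\frac{3t}R .
\]
Since $|\rho|<1$, the maximum of the right side over $t$ is $-1/(2R)+O(R^{-2})$, which is negative for large $R$. Hence $\bE|\Xi_p|^2\le1$, and $|J(p)|\le\E^{CR}\,\bP(E)^{1/2}$ on the set~\eqref{eq:rays}.

\textbf{3) Tilting the contour.} By~\eqref{eq:fourier} with $p_0=1/R$, the contribution of $\Phi_1$ to $U_E$ at real points is
\[
\frac1{2\pi\I}\int_{\Re p=1/R}\frac{\E^{px+\ep^2p^2/2}}{p(1-p)}\,J(p)\D p .
\]
On the set~\eqref{eq:rays} we have $\Re p^2\le1-t^2/4$. So this integral is holomorphic on $\cO$, and its contour may be turned to the two rays~\eqref{eq:rays} for any $|\psi|\le1/R$, without crossing a pole. Choose $\psi=1/R$ if $x_0\ge0$ and $\psi=-1/R$ otherwise. On $\cO$,
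\[
\Re(px)\le\Re x/R-t|x_0|\sin(1/R)+t|x-x_0|\le2R+\ep t .
\]
Thus $|\E^{px+\ep^2p^2/2}|\le C\E^{2R}$ on the rays. The integral of $|p(1-p)|^{-1}$ over them is at most $CR$, and the bound follows.
\end{proof}

From now on we take $\ep=\E^{-L}$ and $\delta=\ep^{2/\theta}$.

\begin{proposition}\label{prop:approx}
There is a real function $V$ such that $w(\tau,x,\gamma)=V(\tau+\ep,x,\sh_\delta\gamma)$ satisfies, for all $\omega=(\tau,x,\gamma)\in\cX_L$,
\[
|\cL w(\omega)|+|w(0,x,\gamma)-\phi(x,\gamma)|\le C\ep^\theta\varpi(\omega).
\]
Moreover, $V$ extends holomorphically to $\cO(\tau+\ep,x,\sh_\delta\gamma;2L^{-4})$ for each such $\omega$, with $|V|\le\E^{CL}$.
\end{proposition}

\begin{proof}
\textbf{1) Truncation.} Let $R=C_0L$, where the integer $C_0\ge1$ is chosen so that $\norm{\sh_\delta\gamma}_*\le R$ on $\cX_L$. Set $V=U_{\{[W]<R\}}$. Lemma~\ref{lem:holo} gives the holomorphic extension. We have
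\[
U-V=\sum_{j\ge R}U_{\{j\le[W]<j+1\}} .
\]
At the points where Lemma~\ref{lem:holo} applies with parameter $j+1$, the $j$-th term is bounded by $\E^{Cj-cj^2}$ on $\cO(\cdot\,;(j+1)^{-3})$. Near any given point this covers all large $j$, and the remaining terms are holomorphic by the same lemma with a larger parameter. By Cauchy's estimates, $U$ is therefore smooth on $(0,T+2)\times\bR\times\cB$. They also show that $U-V$ and its first two derivatives are at most $\E^{-cL^2}$ at the points $(\tau+\ep,x,\sh_\delta\gamma)$, $\omega\in\cX_L$.

On $\cX_L$, the coefficients of $\cL$ and the norms of $K_\delta$ and $\sh_\delta\gamma'$ are at most $\E^{CL}$. It thus suffices to prove the estimate for $\bar w(\tau,x,\gamma)=U(\tau+\ep,x,\sh_\delta\gamma)$.

\textbf{2) The residual.} In the rest of the proof, $(X,\Theta)$ is the model with kernel $K_\delta$ started at $(x,\sh_\delta\gamma)$, in its original time scale. After time $t$ it solves the same equations, started at $(X_t,\Theta_t)$. Hence $U(\tau+\ep-t,X_t,\Theta_t)$ is a martingale. Its drift, given by Lemma~\ref{lem:process}, is continuous in $t$ and so vanishes at $t=0$. This identity is the equation $\cL\bar w=0$, except that $b$ and $\sigma$ are evaluated at $\gamma(\delta)$ instead of $\gamma(0)$. By~\eqref{eq:basic},
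\begin{equation}\label{eq:mismatch}
|\cL\bar w|\le C\delta^\theta\E^{C\norm\gamma}\big(|\partial_xU|+|\partial_x^2U|+|DU[K_\delta]|+|D\partial_xU[K_\delta]|\big).
\end{equation}
Denote by a dot the derivative with respect to the initial curve along $K_\delta$. Then
\[
\dot\Theta_t(r)=K_\delta(r+t)+\int_0^tK_\delta(r+t-s)\,b'(Y_s)\dot Y_s\D s,\qquad\dot X_t=\int_0^t\sigma'(Y_s)\dot Y_s\big(\mathrm dB_s-\sigma(Y_s)\D s\big).
\]
Gr\"onwall's lemma for weakly singular kernels gives $|\dot\Theta_t(r)|\le Ct^{H-1/2}$, uniformly in $\delta$. This bound is square integrable in $t$, so $\norm{\dot X_t}_{L^2}\le C\E^{C\norm\gamma}$. At maturity it gives $|\dot\Theta_{\tau+\ep}|\le C\ep^{-1/2}$.

The first two derivatives of~\eqref{eq:fourier} are at most $1$ and $C/\ep$. On real curves $D\Phi_i$ has exponential growth, by Cauchy's estimate. Differentiating under the expectation, we find that the bracket in~\eqref{eq:mismatch} is at most $C\ep^{-1}\E^{C\norm\gamma}$. Since $\delta^\theta=\ep^2$, we get $|\cL\bar w|\le C\ep\,\varpi$.

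\textbf{3) The terminal condition.} We have $|\phi_\ep-\phi|\le\ep|\Phi_1|$ and $\norm{X_\ep-x}_{L^2}\le C\sqrt\ep\,\E^{C\norm\gamma}$. Lemma~\ref{lem:process} and~\eqref{eq:basic} give $\sup_{[0,1]}|\Theta_\ep-\gamma|\le C\ep^\theta(1+\norm\gamma+[W])$. Hence $|\bar w(0,x,\gamma)-\phi(x,\gamma)|\le C\ep^\theta\E^{C\norm\gamma}\le C\ep^\theta\varpi$.
\end{proof}

\subsection{Approximation in the RKHS}

\begin{proposition}\label{prop:rkhs}
There is $v\in\cH$ with
\[
\norm v_\cH\le\E^{CL},\qquad\sup_{\omega\in\cX}|\langle\lambda_\omega,v\rangle-\bm y(\omega)|\le C\E^{-\theta L}.
\]
\end{proposition}

\begin{proof}
\textbf{1) A partition of unity.} Let $n=\lceil C_1\log L\rceil$ and $\Delta=L^{-C_2}$, for constants chosen below. For $0\le i\le n^2$, let $\mu_i$ be a probability density supported in $I_i=[r_{n,i},\,r_{n,i}+(\Delta/L)^{1/\theta}]$, with $\norm{\mu_i}_{\cC^2}\le L^C$. For $\iota=(\iota',\iota'',\iota_0,\dots,\iota_{n^2})\in\mathbb Z^{n^2+3}$, put
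\[
\Pi_\iota(\omega)=\chi\Big(\frac{\varsigma_L(\tau)}\Delta-\iota'\Big)\,\chi\Big(\frac{\varsigma_L(x)}\Delta-\iota''\Big)\prod_{i=0}^{n^2}\int\mu_i(r)\,\chi\Big(\frac{\gamma(r)}\Delta-\iota_i\Big)\D r .
\]
The sum of these functions is locally finite and equal to $1$.

Let $\cC_\iota$ be the set of $\omega\in\cX_L$ for which $\varsigma_L(\tau)$, $\varsigma_L(x)$ and the sets $\gamma(I_i)$ are at distance at most $\Delta$ from $\Delta\iota'$, $\Delta\iota''$ and $\Delta\iota_i$ respectively. Then $\Pi_\iota$ vanishes near every point of $\cX_L\setminus\cC_\iota$. At most $(CL^2/\Delta)^{n^2+3}\le\exp(C\log^3L)$ of these cells are non-empty. We keep only those, and choose a point $(\tau_\iota,x_\iota,\gamma_\iota)$ in each.

\textbf{2) Local coordinates.} Define
\[
z_1=\varsigma_L(\tau)-\varsigma_L(\tau_\iota),\qquad z_2=\varsigma_L(x)-\varsigma_L(x_\iota),\qquad z_j=\ell_j\big(\sh_\delta(\gamma-\gamma_\iota)\big)\quad(j\ge3).
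\]
We claim that $C_1,C_2$ can be chosen so that
\begin{equation}\label{eq:small}
|z_j|\le L^{-7}\E^{-3a\sqrt j}\qquad\text{on }\cC_\iota,\text{ for all }j\ge1 .
\end{equation}
For $j\le2$ this follows from $|z_j|\le2\Delta$. For $a\sqrt j\ge9\log L$ it follows from $|z_j|\le CL\E^{-4a\sqrt j}$. For the other $j$ we have $\E^{3a\sqrt j}|z_j|\le L^C\norm{\gamma-\gamma_\iota}_*$, with $C$ independent of $C_1,C_2$. By~\eqref{eq:basic}, both curves oscillate by at most $C\Delta$ on $I_i$, so $|(\gamma-\gamma_\iota)(r_{n,i})|\le C\Delta$. Lemma~\ref{lem:coord}(1) gives
\[
\norm{\gamma-\gamma_\iota}_*\le CL\E^{-cn}+C\E^{Cn}\Delta .
\]
Taking $C_1$ and then $C_2$ large proves~\eqref{eq:small}.

\textbf{3) Local polynomials.} For complex $z\in\ell^1$, let
\[
F^\iota(z)=V\Big(\ep+\ep\sinh\big(\varsigma_L(\tau_\iota)+z_1\big),\ \ep\sinh\big(\varsigma_L(x_\iota)+z_2\big),\ \sh_\delta\gamma_\iota+\sum_{j\ge3}z_j\eta_j\Big).
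\]
For real $y$ and $|\zeta|\le1$, we have $|\ep\sinh(\varsigma_L(y)+\zeta)-y|\le2|\zeta|(|y|+\ep)$. By Proposition~\ref{prop:approx}, $F^\iota$ is therefore holomorphic and bounded by $\E^{CL}$ on the ball of radius $\varrho=L^{-4}$. Near $\cC_\iota$ we have $w(\omega)=F^\iota(z(\omega))$.

Take $s=\log L$ and put $P_\iota=\sum_{|\nu|_s\le\Lambda}F^\iota_\nu z^\nu$. By Lemma~\ref{lem:taylor}, $|P_\iota-F^\iota|\le\E^{CL-\Lambda}$ on the polydisc
\[
\mathcal P=\{z:|z_j|\le c_aL^{-6}\E^{-3a\sqrt j}\text{ for all }j\}.
\]
By~\eqref{eq:small}, $z(\omega)\in\frac12\mathcal P$ on $\cC_\iota$. The first two derivatives of $z$ in $\tau$ and $x$ lie in $\E^{CL}\mathcal P$. So do its derivatives along $\eta\in\{K,\gamma'\}$, since these have entries $\ell_j(\sh_\delta\eta)$ and $\norm{\sh_\delta\eta}\le CL\delta^{-2}$. By Cauchy's estimates and the chain rule, $P_\iota-w$ and each of its derivatives occurring in $\cL$ are at most $\E^{CL-\Lambda}$ on $\cC_\iota$.

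Lemma~\ref{lem:algebra} gives $\norm{\Pi_\iota}_\cH\le\E^{3L}$, so the derivatives of $\Pi_\iota$ are at most $\E^{CL}$ on $\cX_L$ by Lemma~\ref{lem:deriv}. Set
\[
v=\sum_\iota\Pi_\iota P_\iota .
\]
Leibniz' rule, applied to $v-w=\sum_\iota\Pi_\iota(P_\iota-w)$, yields
\begin{equation}\label{eq:vw}
|v-w|+|\cL(v-w)|\le\E^{C_3L-\Lambda}\quad\text{on }\cX_L,
\end{equation}
with $C_3$ independent of $\Lambda$. We fix $\Lambda=(C_3+1)L$.

\textbf{4) The norm.} In $P_\iota$, replace each $z_j$, $j\ge3$, by
\[
\int q_j(r-\delta)f_L(\gamma(r))\D r-\ell_j(\sh_\delta\gamma_\iota).
\]
This does not change $v$ near $\cX_L$. Each $\Pi_\iota z^\nu$ now has the form in Lemma~\ref{lem:algebra}(2), with $l=L$ and
\[
m\le n^2+1+\sum_j\nu_j\le CL/\log L .
\]
This is the purpose of the choice $s=\log L$: it gives $(2m)!\le\E^{CL}$. The remaining factors in that lemma are bounded as follows.
\begin{itemize}
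\item The functions of $\tau$ and $x$ contribute $C^{\nu_1+\nu_2}\exp(C\log^5L)$, by the binomial formula and Lemma~\ref{lem:algebra}(1).
\item The $n^2+1$ factors of $\Pi_\iota$ that depend on $\gamma$ contribute $\exp(C\log^7L)$ in total.
\item Each factor $z_j$, $j\ge3$, contributes $L^C\E^{C\sqrt j}$. Together they contribute $\E^{C|\nu|_s}$.
\end{itemize}
Hence $\norm{\Pi_\iota z^\nu}_\cH\le\E^{CL}$. Lemma~\ref{lem:taylor} gives $|F^\iota_\nu|\le\E^{CL+C|\nu|_s}\le\E^{CL}$, and there are at most $\E^L$ pairs $(\iota,\nu)$. Therefore $\norm v_\cH\le\E^{CL}$.

On $\cX_L$, the residual bound follows from~\eqref{eq:vw} and Proposition~\ref{prop:approx}. Outside $\cX_L$, \eqref{eq:lambda} bounds the residual by $C\exp(CL-L^{3/2}/2)\le C\E^{-L}$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $v$ be given by Proposition~\ref{prop:rkhs}, with $\norm v_\cH\le\E^{C_4L}$ for an integer $C_4$. Apply Proposition~\ref{prop:width} with $(C_4+1)L$ in place of $L$. For large $N$, its subspace has dimension less than $N$ if $L=\lfloor c_0(\log N)^{3/2}\rfloor$ and $c_0$ is small enough. Lemma~\ref{lem:fekete} then gives
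\[
\sup_{\omega\in\cX}|\langle\lambda_\omega,u_N\rangle-\bm y(\omega)|\le CN\E^{-\theta L}+CN\E^{-L}\le C\exp\big(-c(\log N)^{3/2}\big).
\]
For bounded $N$ the final bound holds as well, by the same lemma with $v=0$. Lemma~\ref{lem:stab} now gives the second inequality of the theorem. The first holds because the variable inside the norm has mean $u(\omega)-u_N(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
(1) Apply Lemma~\ref{lem:fekete} with $v=h$, together with Proposition~\ref{prop:width}. Then take expectations in the identity of Lemma~\ref{lem:stab} for $h-h_N$.

(2) Let $n=\lceil\sqrt{\log_2N}\,\rceil$ and $m=n^2+1$, so that $2^m>N$. Write $r_i=r_{n,i}$ and
\[
F_i(z)=\prod_{j\ne i}\frac{z-r_j}{z+r_j}\cdot\frac{r_i+r_j}{r_i-r_j}.
\]
Then $F_i(r_j)=\mathbf 1_{i=j}$. By~\eqref{eq:separation} and $r_j\ge\E^{-n-1}$, we have $|F_i|+|F_i'|\le\E^{Cn}$ on $\bC_+$. Hence, for a large constant $C_5$, the curves $\gamma_{\bm s}=\E^{-C_5n}\sum_is_iF_i$, $\bm s\in\{0,1\}^m$, lie in the unit ball of $\cA$.

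Let $\mu_i$ be probability densities on $[r_i,r_i+\E^{-C_5n}]$ with $\cC^2$ norms at most $\E^{Cn}$. The matrix $(\int\mu_iF_j)_{i,j}$ is within $1/2$ of the identity in the operator norm of $\ell^\infty$. Inverting it gives linear combinations $q^i$ of the $\mu_j$ with $\norm{q^i}_{\cC^2}\le\E^{Cn}$ and $\int q^i\gamma_{\bm s}=s_i$. The polynomials
\[
P_{\bm s}(\gamma)=\prod_{i:s_i=1}\Big(\int q^i\gamma\Big)\prod_{i:s_i=0}\Big(1-\int q^i\gamma\Big)
\]
satisfy $P_{\bm s}(\gamma_{\bm s'})=\mathbf 1_{\bm s=\bm s'}$ and $|P_{\bm s}(\gamma)|\le\E^{Cnm}(1+\sup|\gamma|)^m\le\E^{Cn^3}\E^{\sup|\gamma|}$. By Lemma~\ref{lem:algebra}, each of them agrees, at the given $(\tau,x)$ and on the unit ball of $\cA$, with an element of $\cH$ of norm at most $(2m)!\,\E^{Cnm}\le\E^{Cn^3}$.

Since $2^m>N$, the $N$ functionals vanish on some linear combination of these functions whose largest coefficient has modulus $1$. This combination has modulus $1$ at one of the $\gamma_{\bm s}$. Dividing it by $2^m\E^{Cn^3}$ proves both claims.
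\end{proof}

\section{Outlook}\label{sec:outlook}
Our estimates are asymptotic and assume exact arithmetic. We have not tracked the constants, which deteriorate as $H\to0$ or $|\rho|\to1$, and we report no numerical experiments. A practical version of Theorem~\ref{th:main} would need an efficient search for Fekete systems and an analysis of rounding errors. We do not know whether the same rate holds for randomly sampled points, or for the Gaussian lift used in the experiments of~\cite{PS}.

The model enters Proposition~\ref{prop:width} only through the kernel $K$ and the growth of the coefficients, and Proposition~\ref{prop:rkhs} needs in addition only the holomorphic approximate solutions of Proposition~\ref{prop:approx}. The main task in treating multiplicative Volterra noise would thus be to find a substitute for Lemma~\ref{lem:holo}. VIX options raise a different difficulty, since their kink lies along a hypersurface of the space of curves.

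\appendix

\section{Proofs of the estimates on path space}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:coord}}
Write $r_i=r_{n,i}$ and $\beta(z)=\prod_i(z-r_i)/(z+r_i)$. Each factor has modulus at most $1$ on $\bC_+$, and modulus $1$ on the imaginary axis. Since $\log\tanh$ is increasing and integrable on $(0,\infty)$,
\begin{equation}\label{eq:separation}
2r_i|\beta'(r_i)|=\prod_{j\ne i}\Big|\frac{r_i-r_j}{r_i+r_j}\Big|\ge\prod_{j\ge1}\tanh^2\frac j{2n}\ge\exp\Big(4n\int_0^\infty\log\tanh t\D t\Big)\ge\E^{-Cn}.
\end{equation}
Let $|\arg z|\le\pi/4$ and $\E^{-n}\le|z|\le T+5$. At least $n$ nodes lie in $[\E^{-2}(1\wedge|z|),\,1\wedge|z|]$. For each of them, the corresponding factor has squared modulus $1-4r_i\Re z/|z+r_i|^2\le1-c$. Hence $|\beta(z)|\le\E^{-cn}$.

For $\gamma\in\cA$, the residue theorem in $\bC_+$ gives
\[
\gamma(z)-\sum_i\gamma(r_i)Q_i(z)=\frac{(1+z)^2\beta(z)}{2\pi\I}\int_{\partial\bC_+}\frac{\gamma(\zeta)\D\zeta}{(1+\zeta)^2\beta(\zeta)(\zeta-z)},
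\qquad Q_i(z)=\frac{(1+z)^2\beta(z)}{(1+r_i)^2\beta'(r_i)(z-r_i)} .
\]
By~\eqref{eq:basic} and $|\zeta-z|\ge c(|\zeta|+|z|)$, the integral is at most $Cn\norm\gamma$. Put $Q_{n,i}=Q_i(\E^{-n}+\cdot)\in\cB$. Using~\eqref{eq:basic} for the shift and~\eqref{eq:separation} for the norms, we obtain
\[
\Big\lVert\gamma-\sum_i\gamma(r_i)Q_{n,i}\Big\rVert_*\le C\E^{-cn}\norm\gamma,\qquad\sum_i\norm{Q_{n,i}}_*\le\E^{Cn}.
\]
This proves (1).

Now replace $\gamma(r_i)$ by its average against a probability density on $[r_i,r_i+\E^{-C_6n}]$ of $\cC^2$ norm at most $\E^{Cn}$. For $C_6$ large, \eqref{eq:basic} shows that the resulting operator $\mathsf P_n$ still satisfies $\norm{\gamma-\mathsf P_n\gamma}_*\le C\E^{-cn}\norm\gamma$. Put $\mathsf D_0=\mathsf P_1$ and $\mathsf D_l=\mathsf P_{2^l}-\mathsf P_{2^{l-1}}$. Then $\gamma=\sum_l\mathsf D_l\gamma$ and $\norm{\mathsf D_l\gamma}_*\le C\exp(-c2^l)\norm\gamma$.

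The functions $Q_{n,i}$ occurring in $\mathsf D_l$ span a space of dimension at most $3\cdot4^l$. By Auerbach's lemma, it has a basis of unit vectors $\eta_j$ whose coordinate functionals $\eta_j^*$ have norm one. Label them by indices $j\in[4^{l+1},4^{l+2})$, and put $\ell_j=\eta_j^*\circ\mathsf D_l$. For unused indices take $\eta_j=0$ and $\ell_j=0$. Each $\ell_j$ is a combination of the above averages with coefficients at most $\exp(C2^l)$. Since $2^l$ is comparable to $\sqrt j$, this proves (2). \qed

\subsection{Proof of Lemma~\ref{lem:taylor}}
The polydisc with radii $c_a\varrho\,\E^{-a\sqrt j}$ lies in the ball of radius $\varrho/2$, so Cauchy's inequalities give the bound on $F_\nu$. For $t>0$, comparison of a sum with an integral gives
\[
\sum_\nu\E^{-t|\nu|_s}\le\prod_{j\ge1}\big(1-\E^{-ta\sqrt j}\big)^{-1}\le\E^{C/t^2}.
\]
The number of $\nu$ with $|\nu|_s\le\Lambda$ is thus at most $\exp(t\Lambda+C/t^2)$, and we take $t=\Lambda^{-1/3}$. For $z$ as in the lemma, $\norm{F_\nu z^\nu}\le M\E^{-2|\nu|_s}$. The Taylor series therefore converges absolutely. Its sum is $F(z)$ when $z$ is finitely supported, and hence in general by continuity. Its tail is at most $M\E^{-\Lambda}\sum_\nu\E^{-|\nu|_s}\le CM\E^{-\Lambda}$. \qed

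\subsection{Proof of Lemma~\ref{lem:process}}
Cauchy's estimates give $|K^{(j)}(z)|\le C(1\wedge\Re z)^{H-1/2-j}$ for $j\le2$, and the same bounds hold for $\sh_\delta K$. Let $\overline W$ be $W$ plus an adapted $\cC^1$ process started at zero. Integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^tK(z+t-s)\D\overline W_s=K(z+t)\overline W_t-\int_0^tK'(z+t-s)(\overline W_t-\overline W_s)\D s .
\end{equation}
Note that $(1-H)/2+H-1/2=\theta$. So~\eqref{eq:parts} is bounded by $Ct^\theta[\overline W]$, and its derivative in $z$ is bounded by $C(1\wedge\Re z)^{\theta-1}[\overline W]$.

Taking $\overline W=W$, we see that the equation for $Y$ is pathwise a Volterra equation with Lipschitz nonlinearity and with continuous forcing of size $C(\norm\gamma+[W])$. It has a unique solution, and Gr\"onwall's lemma gives $\sup|Y|\le C(1+\norm\gamma+[W])$. Taking next $\overline W=W+\int_0^\cdot b(Y_s)\D s$ and using~\eqref{eq:basic} proves the estimates on $\Theta_t$.

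For $\Re z\ge\delta$, Fubini's theorem gives
\[
\Theta_t(z)=\gamma(z)+\int_0^t\Theta_s'(z)\D s+K(z)\overline W_t,
\]
and $s\mapsto\sh_\delta\Theta_s'$ is continuous in $\cB$ by~\eqref{eq:parts}. Thus $\sh_\delta\Theta$ is the sum of a $\cC^1$ path in $\cB$ and a fixed vector multiplied by a scalar semimartingale. The usual proof of It\^o's formula by Taylor expansion applies to such a process. This argument uses only the continuity and adaptedness of the drift of $\overline W$. It therefore also covers the model with kernel $\sh_\delta K$ started at $\sh_\delta\gamma$, whose curve is the shift of a curve of the form~\eqref{eq:curve} with another drift. \qed

\begin{thebibliography}{99}

\bibitem{BCHOS} P.~Batlle, Y.~Chen, B.~Hosseini, H.~Owhadi, and A.~M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. \emph{J. Comput. Phys.}, 520, 2025.

\bibitem{BBT} C.~Bayer, C.~Ben~Hammouda, and R.~Tempone. Hierarchical adaptive sparse grids and quasi-Monte Carlo for option pricing under the rough Bergomi model. \emph{Quant. Finance}, 20, 2020.

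\bibitem{BB} C.~Bayer and S.~Breneis. Markovian approximations of stochastic Volterra equations with the fractional kernel. \emph{Quant. Finance}, 23, 2023.

\bibitem{BFG} C.~Bayer, P.~Friz, and J.~Gatheral. Pricing under rough volatility. \emph{Quant. Finance}, 16, 2016.

\bibitem{BK} C.~Bayer and J.~Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.

\bibitem{BJP} O.~Bonesini, A.~Jacquier, and A.~Pannier. Rough volatility, path-dependent PDEs and weak rates of convergence. arXiv:2304.03042, 2023.

\bibitem{BL} S.~Boyarchenko and S.~Levendorski\u{\i}. Sinh-acceleration: efficient evaluation of probability distributions, option pricing, and Monte Carlo simulations. \emph{Int. J. Theor. Appl. Finance}, 22, 2019.

\bibitem{CHOS} Y.~Chen, B.~Hosseini, H.~Owhadi, and A.~M. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. \emph{J. Comput. Phys.}, 447, 2021.

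\bibitem{CDS} A.~Cohen, R.~DeVore, and C.~Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. \emph{Anal. Appl.}, 9, 2011.

\bibitem{CFHS} S.~N. Cohen, F.~de~Feo, J.~Hebner, and J.~Sirignano. Deep Hilbert--Galerkin methods for infinite-dimensional PDEs and optimal control. arXiv:2603.19463, 2026.

\bibitem{GP} I.~Gasteratos and A.~Pannier. Kolmogorov equations for stochastic Volterra processes with singular kernels. arXiv:2509.21608, 2025.

\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280, 2001.

\bibitem{HSSWZ} B.~Horvath, W.~Su, W.~Su, B.~Wang, and R.~Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.

\bibitem{KST} T.~Karvonen, S.~S\"arkk\"a, and K.~Tanaka. Kernel-based interpolation at approximate Fekete points. \emph{Numer. Algorithms}, 87, 2021.

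\bibitem{KO} F.~J. Kir\'aly and H.~Oberhauser. Kernels for sequentially ordered data. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{Lewis} A.~L. Lewis. A simple option formula for general jump-diffusion and other exponential L\'evy processes. Working paper, 2001.

\bibitem{Nakano} Y.~Nakano. Convergence of kernel and neural-network methods for Hamilton--Jacobi--Bellman equations on unbounded domains. arXiv:2610.09299, 2026.

\bibitem{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.

\bibitem{Pannier} A.~Pannier. Functional integration by parts formulae for stochastic Volterra processes. arXiv:2605.30068, 2026.

\bibitem{PS} A.~Pannier and C.~Salvi. A path-dependent PDE solver based on signature kernels. arXiv:2403.11738, 2024.

\bibitem{RT} M.~Romano and N.~Touzi. Contingent claims and market completeness in a stochastic volatility model. \emph{Math. Finance}, 7, 1997.

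\bibitem{SCFLY} C.~Salvi, T.~Cass, J.~Foster, T.~Lyons, and W.~Yang. The signature kernel is the solution of a Goursat PDE. \emph{SIAM J. Math. Data Sci.}, 3, 2021.

\bibitem{VZ} F.~Viens and J.~Zhang. A martingale approach for fractional Brownian motions and related path dependent PDEs. \emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem{WWSH} T.~Wenzel, D.~Winkle, G.~Santin, and B.~Haasdonk. Adaptive meshfree approximation for linear elliptic partial differential equations with PDE-greedy kernel methods. arXiv:2207.13971, 2022.

\end{thebibliography}

\end{document}
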